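\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,times,fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\sweep}{\mathrm{sweep}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\argmax}{\mathop{\mathrm{argmax}}}

\title{Cheeger Cuts from the Hypergraph Heat Equation\\ via Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heat diffusion on a hypergraph can be slow only if there is a bottleneck.
Ikeda, Miyauchi, Takai, and Yoshida made this quantitative: the logarithmic
rate at which the heat approaches equilibrium is at least the squared
conductance of the best sweep set.

We give a short, self-contained proof of their theorem with the same constant.
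It differentiates a norm once and then sums one inequality between real numbers
over the hyperedges. It works at a single instant of time, constructs no
auxiliary graph, and invokes no form of Cheeger's inequality. The same proof
covers directed graphs.
\end{abstract}

\section{Introduction}

Spectral clustering looks for a set of vertices that is only weakly attached to
the rest of a network. Let $G=(V,E,w)$ be a finite hypergraph with $|V|\ge2$ and
weights $w\colon E\to\RR_+$. We assume that every \emph{degree}
$d(u):=\sum_{e\ni u}w(e)$ is positive, and write $D$ for the diagonal matrix of
degrees. For $\emptyset\subsetneq S\subsetneq V$, the attachment is measured by
the \emph{conductance}
\[
  \phi_G(S):=\frac{w(\partial S)}{\min\{\vol(S),\vol(V\setminus S)\}}.
\]
Here $\vol(S):=\sum_{u\in S}d(u)$, and $w(\partial S)$ is the total weight of
the hyperedges that meet both $S$ and its complement. The smallest conductance
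is denoted by $\phi_G$.

For graphs, Cheeger's inequality~\cite{Alon,AM} produces a set of conductance
$O(\sqrt{\phi_G})$ from an eigenvector of the normalized Laplacian. The
normalized Laplacian $\mathcal{L}_G$ of a hypergraph~\cite{CLTZ,Yos19}, recalled
in Section~\ref{sec:pre}, is nonlinear and multi-valued, and its eigenvectors
are difficult to compute. For this reason Ikeda, Miyauchi, Takai, and
Yoshida~\cite{IMTY} proposed to read cuts off the \emph{heat equation}
\begin{equation}\label{eq:HE}
  \frac{d\bm\rho_t}{dt}\in-\mathcal{L}_G(\bm\rho_t),\qquad \bm\rho_0=\1_v,
  \tag{HE}
\end{equation}
where $\1_v$ is the unit mass at a vertex $v$. The equilibrium is
$\bm\pi:=D\1/\vol(V)$, and the rate of approach to it at time $T$ is
\[
  g_v(T):=-\frac{d}{dt}\log\|\bm\rho_t-\bm\pi\|_{D^{-1}}^2\Big|_{t=T},
  \qquad\text{where }\|\bm x\|_A^2:=\bm x^\top A\bm x .
\]
For $\bm x\in\RR^V$, let $\sweep(\bm x)$ consist of the sets
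$\{u\mid \bm x(u)\ge\tau\}$ and $\{u\mid \bm x(u)\le\tau\}$ with $\tau\in\RR$,
other than $\emptyset$ and $V$. Put
\[
  \kappa^v_{T,t}:=\min\bigl\{\phi_G(S)\bigm|\xi\in[T,t],\
  S\in\sweep(D^{-1}\bm\rho_\xi)\bigr\}.
\]
We reprove the main theorem of~\cite{IMTY}.

\begin{thm}\label{thm:main}
Let $v\in V$, and let $\{\bm\rho_t\}_{t\ge0}$ be a solution of~\eqref{eq:HE}.
For all $t\ge T\ge0$, the rate $g_v(T)$ is well defined and
\[
  g_v(T)\ \ge\ (\kappa^v_{T,T})^2\ \ge\ (\kappa^v_{T,t})^2 .
\]
\end{thm}

The sweep is taken with respect to $D^{-1}\bm\rho_\xi$. This is the form proved
in \cite[Theorem~9 and Lemma~11]{IMTY}. The statement printed in the
introduction of~\cite{IMTY} omits the factor $D^{-1}$. That makes no difference
for regular hypergraphs, but in general the factor is necessary, as we show in
Appendix~\ref{sec:example}.

The comparison with $\phi_G$ in \cite[Corollaries~2 and~10]{IMTY} also follows.
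Let $G'$ be any graph on $V$ obtained by distributing the weight of each
hyperedge among pairs of its vertices and adding loops to restore the degrees.
The graph $G_{v,T}$ of~\cite{IMTY} is of this kind. Let $\lambda_2(G')$ be the
second-smallest eigenvalue of its normalized Laplacian.

\begin{cor}\label{cor:main}
If $\lambda_2(G')>0$ and $h_v(T):=g_v(T)/(2\lambda_2(G'))$, then
$4\phi_G\,h_v(T)\ge(\kappa^v_{T,t})^2$.
\end{cor}

Thus the sweep finds a set of conductance $O(\sqrt{\phi_G})$ whenever
$h_v(T)=O(1)$. We do not study the behavior of $h_v(T)$ for large $T$, or the
numerical solution of~\eqref{eq:HE}.

\subsection{Directed graphs}\label{sec:directed}

In a directed graph, the degree $d(u)$ counts arcs in both directions. The
numerator of $\phi_G(S)$ is the smaller of the weight leaving $S$ and the weight
entering $S$. With the Laplacian of Yoshida~\cite{Yos16},
Theorem~\ref{thm:main} holds as stated. An analogue of this kind is announced
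in~\cite{IMTY}, and we verify it at the end of Section~\ref{sec:proof}.

\subsection{Sketch of proof}

Fix $T$, let $\kappa=\kappa^v_{T,T}$, and let $\bm x$ be $D^{-1}\bm\rho_T$
shifted to have median zero. The squared distance to equilibrium is at most
$\|\bm x\|_D^2$. It decreases at speed $2Q(\bm x)$, where $Q(\bm x)$ is the
weighted sum of the squared ranges of $\bm x$ on the hyperedges. So it suffices
to show $\kappa^2\|\bm x\|_D^2\le2Q(\bm x)$.

Adding up the sweep cuts, with weight $4\kappa|\tau|$ at threshold $\tau$,
gives a total of at least $2\kappa^2\|\bm x\|_D^2$. Completing a square on each
hyperedge shows that the same total is at most
$2Q(\bm x)+\kappa^2\|\bm x\|_D^2$. Subtraction finishes the proof.

\subsection{Related work}

The proof in~\cite{IMTY} adapts the heat kernel analysis of Chung~\cite{Chung}
for graphs. Using the higher-derivative orderings of~\cite{CTWZ}, it divides
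time into intervals on which~\eqref{eq:HE} is a linear equation on a contracted
graph. It applies Cheeger's inequality on each interval and joins the resulting
estimates. It then compares them with a lower bound that comes from the
monotonicity of the Rayleigh quotient.

A shorter route is available in the literature. As remarked in~\cite{IMTY},
$g_v(T)$ is twice a Rayleigh quotient. The identity behind this goes back to
Louis~\cite{Louis} and Chan et al.~\cite{CLTZ}, who used it to find sparse cuts
from slowly mixing diffusions. Ameranis et al.~\cite[Theorem~5.2]{ACDOT} prove
it, almost everywhere in time, for a large class of Laplacians. Our
Lemma~\ref{lem:heat} is this known identity, with the details needed to use it
at every time.

What remains on that route is to round a vector to a set. The general rounding
theorem of Yoshida~\cite{Yos19} yields only
$g_v(T)\ge(\kappa^v_{T,T})^2/2$, whereas the eigenvalue bound of Li and
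Milenkovic~\cite{LM} for hypergraphs has the same constant as for graphs. The
simplest full-strength argument we know first replaces each hyperedge by an edge
between its extreme vertices, adds loops, and checks that the degrees, the
energy, and the sweep cuts are preserved. It then applies Trevisan's proof of
Cheeger's inequality~\cite{Tre,Spi}. That proof normalizes the vector, draws a
random threshold, estimates two expectations with a case distinction on signs,
applies the Cauchy--Schwarz inequality, and extracts a good threshold.

We take the median shift and the weight $|\tau|$ from Trevisan's proof; the
underlying integration over level sets is due to Cheeger~\cite{Cheeger}. The
other steps are replaced by a single summation of Lemma~\ref{lem:square}.
Expanding a square instead of using Cauchy--Schwarz is itself a familiar device,
for instance in proofs of Hardy's inequality. Our gain over this shorter route
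therefore lies in the steps removed, and we claim no new rounding principle.

\subsection{Organization}

Section~\ref{sec:pre} defines the Laplacian, and Section~\ref{sec:heat} computes
$g_v(T)$. Section~\ref{sec:proof} proves Theorem~\ref{thm:main}, its corollary,
and its directed version. Appendix~\ref{sec:example} explains the factor
$D^{-1}$.

\section{Preliminaries}\label{sec:pre}

Write $\1_S$ for the indicator vector of $S\subseteq V$, and $\1$ for $\1_V$.
With $B_e:=\conv\{\1_u-\1_{u'}\mid u,u'\in e\}$, the \emph{Laplacian} and the
\emph{normalized Laplacian} of $G$ are
\[
  L_G(\bm x):=\Bigl\{\sum_{e\in E}w(e)\,\bm b_e\bm b_e^\top\bm x\Bigm|
  \bm b_e\in\argmax_{\bm b\in B_e}\bm b^\top\bm x\Bigr\},
  \qquad \mathcal{L}_G(\bm x):=L_G(D^{-1}\bm x).
\]
Given $\bm x\in\RR^V$, let $\alpha_e$ and $\beta_e$ be the maximum and the
minimum of $\bm x$ on $e$. Let $E_{\bm x}:=\{e\in E\mid\alpha_e>\beta_e\}$, and
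define the \emph{energy}
\[
  Q(\bm x):=\sum_{e\in E_{\bm x}}w(e)(\alpha_e-\beta_e)^2 .
\]
The energy is continuous in $\bm x$ and is unchanged when a constant is added to
$\bm x$.

We need two observations. First, each $\bm b_e$ above satisfies
$\bm b_e^\top\1=0$ and $\bm b_e^\top\bm x=\alpha_e-\beta_e$. Hence
\begin{equation}\label{eq:pairing}
  \1^\top\bm y=0\quad\text{and}\quad\bm x^\top\bm y=Q(\bm x)
  \qquad\text{for every }\bm y\in L_G(\bm x).
\end{equation}
Second, for $e\in E_{\bm x}$ the values $\alpha_e$ and $\beta_e$ are taken at
different vertices of $e$. Hence
\begin{equation}\label{eq:degree}
  \sum_{e\in E_{\bm x}}w(e)(\alpha_e^2+\beta_e^2)
  \le\sum_{e\in E}w(e)\sum_{u\in e}\bm x(u)^2=\|\bm x\|_D^2 .
\end{equation}

\section{Decay of Solutions to Heat Equation}\label{sec:heat}

A \emph{solution} of~\eqref{eq:HE} is a curve $\{\bm\rho_t\}_{t\ge0}$ that starts
at $\1_v$, is absolutely continuous on bounded intervals, and satisfies the
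inclusion for almost every $t$. There is exactly one solution
(\cite[Section~5]{IMTY}, \cite[Theorem~5.1]{ACDOT}), but our proof uses only the
definition. Derivatives at $t=0$ are one-sided. Set
\[
  \bm\mu_t:=D^{-1}\bm\rho_t,\qquad f(t):=\|\bm\rho_t-\bm\pi\|_{D^{-1}}^2 .
\]

\begin{lem}\label{lem:heat}
For every $t\ge0$,
\[
  f(t)=\min_{c\in\RR}\|\bm\mu_t-c\1\|_D^2>0
  \qquad\text{and}\qquad f'(t)=-2Q(\bm\mu_t).
\]
\end{lem}

\begin{proof}
By~\eqref{eq:pairing}, the total heat $\1^\top\bm\rho_t$ stays equal to $1$. So
$c_0:=1/\vol(V)$ is the degree-weighted mean of $\bm\mu_t$, and
$f(t)=\|\bm\mu_t-c_0\1\|_D^2$ is the stated minimum. Again
by~\eqref{eq:pairing}, for almost every $t$,
\[
  f'(t)=2(\bm\mu_t-c_0\1)^\top\frac{d\bm\rho_t}{dt}=-2Q(\bm\mu_t).
\]
Since $f$ is absolutely continuous on bounded intervals and the right-hand side
is continuous, this holds for every $t$. Finally,
$(\alpha-\beta)^2\le2(\alpha^2+\beta^2)$ and~\eqref{eq:degree}, applied to
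$\bm\mu_t-c_0\1$, give $Q(\bm\mu_t)\le2f(t)$. Therefore
$f(t)\ge e^{-4t}f(0)$, which is positive because $\1_v\ne\bm\pi$.
\end{proof}

In particular, $g_v(T)=2Q(\bm\mu_T)/f(T)$ is well defined. Moreover $\bm\mu_T$
is not constant, so $\sweep(\bm\mu_T)$ is not empty.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The following inequality will be applied to each hyperedge.

\begin{lem}\label{lem:square}
For real numbers $\alpha\ge\beta$ and $\kappa\ge0$,
\[
  \int_\beta^\alpha4\kappa|\tau|\,d\tau\le
  2(\alpha-\beta)^2+\kappa^2(\alpha^2+\beta^2).
\]
\end{lem}

\begin{proof}
As $|\tau|$ is convex, the integral is at most the trapezoid area
$2\kappa(\alpha-\beta)(|\alpha|+|\beta|)$. The right-hand side exceeds this area
by $(\alpha-\beta-\kappa|\alpha|)^2+(\alpha-\beta-\kappa|\beta|)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\kappa=\kappa^v_{T,T}$. Let $\bm x=\bm\mu_T-m\1$, where $m$ is a
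degree-weighted median of $\bm\mu_T$. Thus the sets $\{\bm x>0\}$ and
$\{\bm x<0\}$ each have volume at most $\vol(V)/2$. Put
$S_\tau=\{\bm x\ge\tau\}$ for $\tau>0$ and $S_\tau=\{\bm x\le\tau\}$ for
$\tau<0$. Each $S_\tau$ is either empty or a sweep set of $\bm\mu_T$ with at
most half of the volume, so
\begin{equation}\label{eq:sweep}
  \kappa\sum_{u\in S_\tau}d(u)\ \le\ w(\partial S_\tau)\ \le
  \sum_{e\in E_{\bm x}:\ \beta_e\le\tau\le\alpha_e}w(e).
\end{equation}
Multiply by $4\kappa|\tau|$ and integrate over $\tau\in\RR$. A vertex $u$ lies
in $S_\tau$ precisely when $\tau$ is between $0$ and $\bm x(u)$, so it
contributes $2\kappa^2d(u)\bm x(u)^2$ to the left-hand side. With
Lemma~\ref{lem:square} and~\eqref{eq:degree}, we get
\[
  2\kappa^2\|\bm x\|_D^2
  \ \le\ \sum_{e\in E_{\bm x}}w(e)\int_{\beta_e}^{\alpha_e}4\kappa|\tau|\,d\tau
  \ \le\ 2Q(\bm x)+\kappa^2\|\bm x\|_D^2 .
\]
By Lemma~\ref{lem:heat}, it follows that
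\[
  g_v(T)f(T)=2Q(\bm x)\ge\kappa^2\|\bm x\|_D^2\ge\kappa^2f(T),
\]
and we divide by $f(T)>0$. The inequality $\kappa^v_{T,T}\ge\kappa^v_{T,t}$
holds by definition.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Choose $S$ with $\phi_G(S)=\phi_G$ and $\vol(S)\le\vol(V)/2$. The vector
$\bm z=\1_S-(\vol(S)/\vol(V))\1$ satisfies $\1^\top D\bm z=0$ and
$\|\bm z\|_D^2\ge\vol(S)/2$. Its energy in $G'$ is the weight of the cut $S$ in
$G'$, which is at most $w(\partial S)$. The Rayleigh principle now gives
$\lambda_2(G')\le2\phi_G$. Hence
$4\phi_G\,h_v(T)\ge g_v(T)\ge(\kappa^v_{T,t})^2$.
\end{proof}

\paragraph{Directed graphs.}
For an arc $e$ from $u$ to $u'$, the Laplacian is defined with
$B_e=\conv\{\bm0,\1_u-\1_{u'}\}$. Set $\alpha_e=\bm x(u)$ and
$\beta_e=\bm x(u')$, and keep the definitions of $E_{\bm x}$ and $Q$. Now
$\bm b_e^\top\bm x=\max\{\alpha_e-\beta_e,0\}$, so~\eqref{eq:pairing}
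and~\eqref{eq:degree} remain true. In~\eqref{eq:sweep}, read $\partial S_\tau$
as the set of arcs leaving $S_\tau$ when $\tau>0$, and as the set of arcs
entering $S_\tau$ when $\tau<0$. In both cases these arcs have total weight at
least $\kappa\,\vol(S_\tau)$, belong to $E_{\bm x}$, and satisfy
$\beta_e\le\tau\le\alpha_e$. The rest of the proof of Theorem~\ref{thm:main} is
unchanged.

\appendix

\section{Necessity of Degree Normalization}\label{sec:example}

We show that Theorem~\ref{thm:main} fails if $\sweep(D^{-1}\bm\rho_\xi)$ is
replaced by $\sweep(\bm\rho_\xi)$. Let $G$ be the path on the vertices $1,2,3,4$
with edge weights $2,1,2$, and let $v=1$. The degrees are $2,3,3,2$. The heat
equation is linear, with solution
\[
  \bm\mu_t=\frac{1}{10}(1,1,1,1)+\frac{e^{-t/3}}{20}(3,2,-2,-3)
  +\frac{e^{-5t/3}}{20}(3,-2,-2,3)+\frac{e^{-2t}}{10}(1,-1,1,-1).
\]
The four vectors are $D$-orthogonal eigenvectors of $D^{-1}L_G$, so
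\[
  f(t)=\tfrac{3}{20}e^{-2t/3}+\tfrac{3}{20}e^{-10t/3}+\tfrac{1}{10}e^{-4t}.
\]
Thus $g_v(T)\to2/3$ as $T\to\infty$.

On the other hand, $\bm\rho_\xi\to(2,3,3,2)/10$. For all large $\xi$, both middle
entries of $\bm\rho_\xi$ therefore exceed both outer entries. Every set in
$\sweep(\bm\rho_\xi)$ is then, up to complementation, a single vertex or
$\{1,4\}$. These sets contain no edge and have at most half of the volume, so
their conductance is $1$. For large $T$, the unnormalized statement would give
$g_v(T)\ge1$, which is false.

\begin{thebibliography}{99}

\bibitem{Alon}
N.~Alon.
Eigenvalues and expanders.
\emph{Combinatorica}, 6(2):83--96, 1986.

\bibitem{AM}
N.~Alon and V.~D. Milman.
$\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators.
\emph{Journal of Combinatorial Theory, Series B}, 38(1):73--88, 1985.

\bibitem{ACDOT}
K.~Ameranis, A.~Chen, A.~DePavia, L.~Orecchia, and E.~Tani.
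Hypergraph diffusions and resolvents for norm-based hypergraph Laplacians.
arXiv:2307.11042, 2023.

\bibitem{CLTZ}
T-H.~H. Chan, A.~Louis, Z.~G. Tang, and C.~Zhang.
Spectral properties of hypergraph Laplacian and approximation algorithms.
\emph{Journal of the ACM}, 65(3):15, 2018.

\bibitem{CTWZ}
T-H.~H. Chan, Z.~G. Tang, X.~Wu, and C.~Zhang.
Diffusion operator and spectral analysis for directed hypergraph Laplacian.
arXiv:1711.01560, 2017.

\bibitem{Cheeger}
J.~Cheeger.
A lower bound for the smallest eigenvalue of the Laplacian.
In \emph{Problems in Analysis}, pages 195--199. Princeton University Press, 1970.

\bibitem{Chung}
F.~Chung.
The heat kernel as the pagerank of a graph.
\emph{Proceedings of the National Academy of Sciences}, 104(50):19735--19740, 2007.

\bibitem{IMTY}
M.~Ikeda, A.~Miyauchi, Y.~Takai, and Y.~Yoshida.
Finding Cheeger cuts in hypergraphs via heat equation.
arXiv:1809.04396, 2018. Numbering follows the version of September 2019.

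\bibitem{LM}
P.~Li and O.~Milenkovic.
Submodular hypergraphs: $p$-Laplacians, Cheeger inequalities and spectral clustering.
In \emph{Proceedings of ICML}, pages 3014--3023, 2018. arXiv:1803.03833.

\bibitem{Louis}
A.~Louis.
Hypergraph Markov operators, eigenvalues and approximation algorithms.
In \emph{Proceedings of STOC}, 2015. arXiv:1408.2425.

\bibitem{Spi}
D.~A. Spielman.
Conductance, the normalized Laplacian, and Cheeger's inequality.
Spectral Graph Theory, Lecture 11, Yale University, 2018.

\bibitem{Tre}
L.~Trevisan.
Lecture notes for CS359G: Graph Partitioning and Expanders.
Stanford University, 2011.

\bibitem{Yos16}
Y.~Yoshida.
Nonlinear Laplacian for digraphs and its applications to network analysis.
In \emph{Proceedings of WSDM}, pages 483--492, 2016.

\bibitem{Yos19}
Y.~Yoshida.
Cheeger inequalities for submodular transformations.
In \emph{Proceedings of SODA}, pages 2582--2601, 2019.

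\end{thebibliography}
\end{document}
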